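\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\ip}[2]{\langle #1|#2 \rangle}
\newcommand{\proj}[1]{| #1 \rangle \langle #1 |}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Optimal quantum query algorithms with faulty or measured oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study two kinds of imperfect oracle. The first is faulty: with probability $p$, a call silently does nothing. The second measures its one-bit answer and then reports it with arbitrary noise. Each is known to destroy the speed-up of Grover's algorithm. We show that this obstruction disappears once we know one question whose answer is ``yes'' and one whose answer is ``no''. Any $T$-query quantum algorithm can then be simulated using $O(T)$ calls to either oracle, for any constant $p<1$. In particular, search with wildcards and combinatorial group testing keep their optimal complexities $\Theta(\sqrt n)$ and $\Theta(\sqrt k)$ even if every test outcome is measured and thrown away. We go on to determine the query complexity of every function $f$ in both models, up to absolute constants. With a faulty oracle it is $\Theta((Q(f)+pH(f))/(1-p))$, and with a measured oracle it is $\Theta(Q(f)+H(f))$. Here $Q$ is ordinary quantum query complexity, and $H$ is the value of a linear program, equal for total functions to the fractional block sensitivity at the all-zero input.
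\end{abstract}


\section{Introduction}

We show that quantum query algorithms can be run, with only constant overhead, on oracles whose answers are incoherent and unreliable. Our starting point is a pair of problems studied by Ambainis and Montanaro~\cite{am14}. In {\em search with wildcards}, one identifies an $n$-bit string by testing guesses for subsets of its bits. In {\em combinatorial group testing} (CGT), one identifies at most $k$ special items by testing whether chosen pools contain any of them. By the results of \cite{am14} and of Belovs~\cite{belovs15}, these problems have quantum query complexity $\Theta(\sqrt n)$ and $\Theta(\sqrt k)$ respectively.

These bounds treat a test as a perfect unitary operation. An actual test ends in a classical reading which may be wrong, and much of the classical theory is devoted to such errors~\cite{ajs19}. To ask whether the quantum speed-up survives, we work with a general query problem. Let $x\in\{0,1\}^N$ be the table of answers to all $N$ possible questions, and as usual add an idle question $0$ with answer $x_0=0$. A perfect query is the map $O\ket{i}=(-1)^{x_i}\ket{i}$. A {\em $p$-faulty} query~\cite{rs08} applies $O$ with probability $1-p$ and otherwise does nothing, without telling us which happened. A {\em measured} query~\cite{ll16} measures the bit $x_i$, collapsing the superposition over $i$ accordingly. We allow the outcome to be reported with arbitrary noise, or not reported at all.

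Both defects appear fatal. Regev and Schiff~\cite{rs08} proved that, for any constant $p>0$, unstructured search needs $\Omega(N)$ faulty queries, and the same bound holds for measured queries. CGT contains a form of unstructured search, obtained by making $k$ out of $k+1$ items special. Nevertheless, we have the following result.

\begin{thm}
\label{thm:sim}
Suppose that we know an index $i^*$ with $x_{i^*}=1$, and have access either to a measured oracle or to a $p$-faulty oracle with $p\le 3/4$. Let $0<\epsilon<1/2$.
\begin{enumerate}
\item[(a)] Any quantum algorithm making $T$ perfect queries can be simulated to within trace distance $\epsilon$ using $O(T/\epsilon^2)$ queries.
\item[(b)] One perfect query can be simulated, on an arbitrary state, to within trace distance $\epsilon$ using $O(\log(1/\epsilon))$ queries.
\end{enumerate}
For $3/4<p<1$, the same holds with an extra factor of $O(1/(1-p))$.
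\end{thm}

Thus planting a single known marked item in the database restores the whole of Grover's speed-up. Part (a) gives optimal query bounds. Part (b) replaces each query by a short circuit, so it also preserves running time up to polylogarithmic factors.

The proof takes its cue from the wildcard algorithm of~\cite{am14}, which holds partial knowledge of the input in superposition and uses queries to increase it. We keep a quantum {\em hint} about the answer to the current question. The hint lets us mix this question with the two known ones so that the oracle sees an unbiased bit, whatever the true answer is. The query then leaks nothing, but on average it improves the hint. The hint is reused from one query to the next, and the cost of creating it can be avoided.

Theorem~\ref{thm:sim} leaves only one possible obstruction, which is the cost of finding a 1 in $x$. For $f:D\to E$ with $D\subseteq\{0,1\}^N$ and $E$ finite, define
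\begin{equation}
\label{eq:h}
H(f):=\min_{e\in E}\ \min\Big\{\sum_{i=1}^N w_i \;:\; w\ge 0,\ \ \sum_{i=1}^N w_ix_i\ge 1\text{ for all }x\in D\text{ with }f(x)\ne e\Big\}.
\end{equation}
Informally, if $O(H(f))$ suitably distributed random probes find no 1, then it is safe to output the default value $e$. When $0^N\in D$, $H(f)$ is the fractional certificate complexity of $f$ at $0^N$, which by linear programming duality is its fractional block sensitivity there. Write $Q(f)$, $Q_p(f)$ and $M(f)$ for the bounded-error query complexity of $f$ with a perfect, a $p$-faulty and a measured oracle.

\begin{thm}
\label{thm:char}
For every total or partial function $f$ and every $0\le p<1$,
\[ Q_p(f)=\Theta\left(\frac{Q(f)+p\,H(f)}{1-p}\right)\qquad\text{and}\qquad M(f)=\Theta\big(Q(f)+H(f)\big). \]
The implied constants are absolute. In particular, they do not depend on how the outcomes of measured queries are reported.
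\end{thm}

Regev and Schiff asked for a version of the adversary method for faulty oracles. Since the general adversary bound characterises $Q(f)$~\cite{lmrss11}, Theorem~\ref{thm:char} supplies one which is tight for every function. Here are some instances.

\begin{cor}
\label{cor:examples}
Fix $0<p<1$. With either a $p$-faulty or a measured oracle:
\begin{enumerate}
\item search with wildcards has query complexity $\Theta(\sqrt n)$, and CGT has query complexity $\Theta(\sqrt k)$;
\item deciding whether $x$ contains at least $t$ ones, for $1\le t\le N$, has query complexity $\Theta(\sqrt{t(N-t+1)}+N/t)$. Thus OR costs $\Theta(N)$, whereas AND costs $\Theta(\sqrt N)$.
\end{enumerate}
With a $p$-faulty oracle, element distinctness and the collision problem on $n$ elements can be solved using $O(n^{2/3})$ and $O(n^{1/3})$ queries respectively.
\end{cor}

As in the earlier work on these models, the quantum computer itself is noiseless. Our results do not cover noise which scrambles the question, or which reveals more about it than its answer.


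\subsection{Related work}

Errors in an oracle which remains unitary are known to do little harm~\cite{hmw03,bnrw07}. For irreversible errors, the results closest to ours are the following.

\begin{itemize}
\item Regev and Schiff~\cite{rs08} proved that $Q_p(\mathrm{OR})=\Omega(pN/(1-p))$. Lolck, Man\v{c}inska and Paraashar~\cite{lmp24} simulated any $T$-query algorithm with $O(T^3\log T)$ faulty queries for $p\le1/2$, so speed-ups which are more than cubic survive.

\item Measured queries with truthful reports are the {\em projective} queries of Lin and Lin~\cite{ll16}, who trace the model to unpublished work of Aaronson. They placed its complexity between $Q(f)$ and $O(Q(f)^2)$, the upper bound coming from the quantum Zeno effect. Theorem~\ref{thm:char} locates every function within this range.

\item Agarwal, Rao and Song~\cite{ars26} recently gave lower bounds for faulty oracles in terms of fractional block sensitivity. They also showed that any $f$ can be replaced by a partial function $f'$, with the same randomised complexity, whose faulty complexity matches $Q(f)$. Our upper bounds apply to $f$ itself. Our lower bound is a weighted form of the argument of~\cite{rs08}, and we claim no novelty for it.

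\item Noise on the question register behaves differently. Rosmanis~\cite{rosmanis23} showed that depolarising the query register at a constant rate removes the speed-up for search. Shen and Choi~\cite{sc26} showed that most of the speed-up survives weak noise acting independently on each qubit after the oracle.
\end{itemize}

We borrow two further ideas. Running an algorithm as though it held a catalyst which is never prepared is the technique of Belovs and Yolcu~\cite{by23}, developed into the theory of transducers in~\cite{bjy24}. Arranging for the environment to learn nothing is the principle behind quantum error correction~\cite{kl97} and its use in metrology~\cite{zzpj18}. The new ingredient is Lemma~\ref{lem:steer} below.


\subsection{Preliminaries and notation}
\label{sec:prelim}

Let $P_b$ project onto the questions with answer $b$, so that $O=P_0-P_1$. The question may be any known function of the computer's basis state: we compute it into a fresh register, call the oracle on that register, and uncompute. We keep the notation $P_b$ and $O$ for the resulting operators. The two oracles are defined as follows.

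\begin{itemize}
\item $p$-FAULTY ORACLE. Each call applies the channel $\rho\mapsto p\rho+(1-p)O\rho O$.

\item MEASURED ORACLE. Each call performs the projective measurement $\{P_0,P_1\}$. The algorithm keeps the post-measurement state and receives a classical report, generated from the outcomes so far by some randomised rule which does not depend on $x$.
\end{itemize}

Bounded error means success probability at least $2/3$ on every input, and queries are counted in the worst case. It makes no difference if the faulty oracle is based on the map $\ket{i}\ket{z}\mapsto\ket{i}\ket{z\oplus x_i}$. In the Hadamard basis for $z$ this map is a controlled $O$, and the idle question provides the control.

Two observations reduce all our upper bounds to the case of a faulty oracle with $p\le3/4$. First,
\[ P_0\rho P_0+P_1\rho P_1=\tfrac12\rho+\tfrac12O\rho O, \]
so a measured query whose report is ignored is a $\frac12$-faulty query. Second, if $p>3/4$, then $\ell=\lceil1/(1-p)\rceil$ consecutive calls form one faulty query with fault probability
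\[ \tfrac12\big(1+(2p-1)^\ell\big)\le\tfrac12(1+e^{-2})<\tfrac34, \]
because $O^2=I$. In Sections~\ref{sec:sim}--\ref{sec:algs} we therefore assume a faulty oracle with $p\le3/4$.

We often use the fact that two lists of vectors with the same Gram matrix are related by an isometry between their spans (see e.g.~\cite{cjw04}). If the vectors are known, applying the isometry costs no queries. Outside the span we extend it arbitrarily, adding an outcome ``abort'' if necessary.


\section{Simulating a perfect oracle}
\label{sec:sim}

In this section we derive Theorem~\ref{thm:sim} from a state conversion lemma. A {\em hint} is a known pair of unit vectors $\ket{\mu_0},\ket{\mu_1}$ in an ancilla, and its {\em overlap} is the complex number $c=\ip{\mu_0}{\mu_1}$. For any state $\ket\psi$ of the rest of the computer, write
\[ \ket{\psi;c}:=P_0\ket\psi\ket{\mu_0}+P_1\ket\psi\ket{\mu_1}. \]
Hints with equal overlap can be exchanged for free, so we record only $c$. When $c=1$ the state is just $\ket\psi$ with a spare ancilla. When $c=0$ the ancilla holds a copy of the answer. When $c=-1$ the state is $O\ket\psi$ with a spare ancilla. A perfect query thus moves $c$ from $1$ to $-1$. The next lemma, proved in Section~\ref{sec:steer}, says that faulty queries can move $c$ anywhere, provided that it starts strictly inside the unit disc.

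\begin{lem}
\label{lem:steer}
Suppose that an index $i^*$ with $x_{i^*}=1$ is known, and let $|c|<1$ and $|c'|\le1$. There is a procedure which, for every $\ket\psi$, converts $\ket{\psi;c}$ into $\ket{\psi;c'}$ exactly, up to a global phase. It consists of a random number of moves, each using at most one faulty query. The probability that it needs more than $m$ moves is at most $(1-|c|)^{-1/3}\,0.997^m$.
\end{lem}

We will run this procedure on states which are only close to the required form. To make this safe, we always impose a fixed limit on the total number of moves. For each $x$ the whole computation is then a quantum channel, and so cannot increase trace distance.

\begin{proof}[Proof of Theorem~\ref{thm:sim}(b)]
Take a hint with overlap $c=1-\epsilon^2/8$, so that $\|\ket{\mu_0}-\ket{\mu_1}\|=\epsilon/2$. The state $\ket\psi\ket{\mu_0}$ is within distance $\epsilon/2$ of $\ket{\psi;c}$. Apply Lemma~\ref{lem:steer} to it with $c'=-1$, stopping after $m=O(\log(1/\epsilon))$ moves, where $(8/\epsilon^2)^{1/3}0.997^m\le\epsilon/2$. On input $\ket{\psi;c}$ this would produce $O\ket\psi$ with probability at least $1-\epsilon/2$. The total error is therefore at most $\epsilon$.
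\end{proof}

Using (b) for every query of an algorithm would cost $O(T\log(T/\epsilon))$ queries. To remove the logarithm, we start each conversion from a hint of constant overlap, which we treat as a catalyst in the manner of~\cite{by23,bjy24}.

\begin{proof}[Proof of Theorem~\ref{thm:sim}(a)]
Let the algorithm map $\ket\xi$ to $\ket\tau=U_TOU_{T-1}\cdots U_1OU_0\ket\xi$, and let $\ket{\psi_t}$ be its state just before query $t$. Put $L=\lceil18T/\epsilon^2\rceil$. We add a slot register with values $1,\dots,L+T$. In slots $1,\dots,L$ the question is defined to be the idle one. In the other slots it is the content of the algorithm's query register. We also add an ancilla with basis $\ket\ast,\ket0,\ket1$, and use the two hints
\begin{equation}
\label{eq:hints}
\ket{\mu_b}=\frac{\ket\ast+\ket b}{\sqrt2},\qquad\ket{\mu'_b}=\frac{(-1)^b\ket\ast+\ket b}{\sqrt2}.
\end{equation}
Their overlaps are $1/2$ and $-1/2$, and $\ket{\mu'_0}=\ket{\mu_0}$. For $0\le j\le L$, define the unnormalised state
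\[ \ket{\Phi_j}=\sum_{l=1}^{j}\ket l\ket\tau+\sum_{l=j+1}^{L}\ket l\ket\xi+\sqrt2\sum_{t=1}^T\ket{L+t}\ket{\psi_t}, \]
which has squared norm $L+2T$. Attaching the hint $\mu$ to it gives
\begin{align*}
\ket{A_j}={}&\sum_{l=1}^{j}\ket l\ket\tau\ket{\mu_0}+\sum_{l=j+1}^{L}\ket l\ket\xi\ket{\mu_0}\\
&+\sum_{t=1}^T\ket{L+t}\ket{\psi_t}\ket\ast+\sum_{t=1}^T\sum_{b\in\{0,1\}}\ket{L+t}\,P_b\ket{\psi_t}\ket b.
\end{align*}
The simulation has rounds $j=1,\dots,L$. Round $j$ performs two steps.
\begin{enumerate}
\item Use Lemma~\ref{lem:steer} to change the hint from $\mu$ to $\mu'$.
\item Apply the query-free unitary which, for all $\ket\phi$, maps
\begin{align*}
\ket j\ket\phi\ket{\mu_0}&\mapsto\ket{L+1}\,U_0\ket\phi\ket\ast,\\
\ket{L+t}\ket\phi\ket\ast&\mapsto\ket{L+t+1}\,U_t\ket\phi\ket\ast\qquad(1\le t<T),\\
\ket{L+T}\ket\phi\ket\ast&\mapsto\ket j\,U_T\ket\phi\ket{\mu_0},
\end{align*}
and which is the identity on the orthogonal complement of these $T+1$ mutually orthogonal subspaces.
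\end{enumerate}
Suppose that round $j$ starts in $\ket{A_{j-1}}$. The only effect of step 1 is to replace $\ket{\psi_t}\ket\ast$ by $O\ket{\psi_t}\ket\ast$ in the third sum. Now $U_0\ket\xi=\ket{\psi_1}$, $U_tO\ket{\psi_t}=\ket{\psi_{t+1}}$ for $t<T$, and $U_TO\ket{\psi_T}=\ket\tau$. Hence step 2 restores the third sum and turns $\ket\xi$ into $\ket\tau$ in slot $j$. The result is $\ket{A_j}$. The $L$ rounds therefore take $\ket{A_0}$ to $\ket{A_L}$.

In this ideal run, let $m_j$ be the number of moves in round $j$. By the tail bound in Lemma~\ref{lem:steer}, there is an absolute constant $\kappa>0$ such that $\E[e^{\kappa m_j}]\le2$, conditioned on any history of the earlier rounds. So $\Pr[\sum_jm_j>m]\le2^Le^{-\kappa m}$, and a limit of $O(L+\log(1/\epsilon))=O(L)$ moves is exceeded with probability at most $\epsilon/3$. We impose this limit.

We cannot prepare $\ket{A_0}$, so we start instead from $L^{-1/2}\sum_{l=1}^L\ket l\ket\xi\ket{\mu_0}$. Its trace distance from the normalised $\ket{A_0}$ is $\sqrt{2T/(L+2T)}\le\epsilon/3$. The normalised $\ket{A_L}$ is at the same distance from $L^{-1/2}\sum_{l=1}^L\ket l\ket\tau\ket{\mu_0}$. Discarding the slot register and the ancilla therefore leaves a state within $\epsilon$ of $\ket\tau$. We have used $O(L)=O(T/\epsilon^2)$ queries.
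\end{proof}


\section{The state conversion problem}
\label{sec:steer}

It remains to prove Lemma~\ref{lem:steer}. We make the overlap perform a random walk in the unit disc, whose position is always known to us. There are two kinds of move. The first needs no query, and leaves the expected overlap unchanged.

\begin{lem}
\label{lem:free}
Let $z=qz_1+(1-q)z_2$, where $0\le q\le1$ and $|z_1|,|z_2|\le1$. With no queries, $\ket{\psi;z}$ can be converted into $\ket{\psi;z_1}$ with probability $q$ and into $\ket{\psi;z_2}$ otherwise, and we learn which.
\end{lem}

\begin{proof}
Let $\mu^1$ and $\mu^2$ be hints with overlaps $z_1$ and $z_2$. The vectors $\sqrt q\,\ket1\ket{\mu^1_b}+\sqrt{1-q}\,\ket2\ket{\mu^2_b}$ form a hint with overlap $z$. Change to this hint and measure its first register.
\end{proof}

The second move uses one query to create a drift towards the centre. Its essential property is that, given our measurement outcome, the state is the same whether or not the oracle failed.

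\begin{lem}
\label{lem:query}
Suppose that an index $i^*$ with $x_{i^*}=1$ is known. Let $r=|z|$, let $0<\delta\le\min\{r,1-r\}$, and put $R=\delta z/r$. With one $p$-faulty query, $\ket{\psi;z}$ can be converted exactly, up to a global phase, into $\ket{\psi;z_\omega}$, where
\[ z_\omega=z-R+2R\omega \]
and $\omega$ is a random cube root of unity which we learn. The probability that $\omega=1$ is $2p/3$.
\end{lem}

\begin{proof}
Put $d=z-R$, so that $|d|=r-\delta\le1-2\delta$ and $|z_\omega|\le r+\delta\le1$. Choose vectors $g_0,g_1,h_0,h_1\in\mathbb C^2$ with
\[ \|g_0\|^2=\|h_1\|^2=\tfrac12-\delta,\qquad\|g_1\|^2=\|h_0\|^2=\tfrac12,\qquad\ip{g_0}{g_1}=\ip{h_0}{h_1}=\tfrac d2. \]
They exist because $|d|^2\le1-2\delta$. Take a {\em selector} register with basis $\ket?,\ket{\mathrm{no}},\ket{\mathrm{yes}}$, fix a unit vector $\ket a\in\mathbb C^2$, and set
\begin{align*}
\ket{\nu_0}&=\sqrt\delta\,\ket?\ket a+\ket{\mathrm{no}}\ket{g_0}+\ket{\mathrm{yes}}\ket{h_0},\\
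\ket{\nu_1}&=\sqrt\delta\,\frac zr\,\ket?\ket a+\ket{\mathrm{no}}\ket{g_1}+\ket{\mathrm{yes}}\ket{h_1}.
\end{align*}
These are unit vectors with overlap $R+d=z$, so we may use them as the hint.

Now call the oracle. We ask the real question if the selector is $?$, the idle question if it is ``no'', and $i^*$ if it is ``yes''. If the call fails, the state remains $\sum_bP_b\ket\psi\ket{\nu_b}$. If it works, the state becomes $\sum_bP_b\ket\psi\ket{\nu'_b}$, where $\ket{\nu'_b}$ is obtained by multiplying the three terms of $\ket{\nu_b}$ by $(-1)^b$, $1$ and $-1$. The inner products of these four unit vectors are
\begin{equation}
\label{eq:gram}
\begin{gathered}
\ip{\nu_0}{\nu'_0}=\ip{\nu_1}{\nu'_1}=0,\qquad\ip{\nu_0}{\nu_1}=d+R,\qquad\ip{\nu'_0}{\nu'_1}=d-R,\\
\ip{\nu_0}{\nu'_1}=-R,\qquad\ip{\nu'_0}{\nu_1}=R.
\end{gathered}
\end{equation}
The first two equalities say that the oracle's answer is unbiased for both values of $b$.

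For each cube root of unity $\omega$, let $\mu^\omega$ be a hint with overlap $z_\omega=d+2R\omega$, and define
\[ \alpha_\omega=\frac{\omega+1}{\sqrt6},\quad\beta_\omega=\frac{\omega-1}{\sqrt6},\qquad\ket{\eta_b}=\sum_\omega\alpha_\omega\ket\omega\ket{\mu^\omega_b},\quad\ket{\eta'_b}=\sum_\omega\beta_\omega\ket\omega\ket{\mu^\omega_b}. \]
We have
\[ |\alpha_\omega|^2=\frac{2+\omega+\bar\omega}6,\qquad|\beta_\omega|^2=\frac{2-\omega-\bar\omega}6,\qquad\bar\alpha_\omega\beta_\omega=\frac{\omega-\bar\omega}6=-\bar\beta_\omega\alpha_\omega. \]
Since $\sum_\omega\omega=\sum_\omega\omega^2=0$, the four new vectors have norm 1 and satisfy $\ip{\eta_b}{\eta'_b}=0$. Moreover,
\begin{align*}
\ip{\eta_0}{\eta_1}&=\sum_\omega|\alpha_\omega|^2z_\omega=d+R,&\ip{\eta'_0}{\eta'_1}&=\sum_\omega|\beta_\omega|^2z_\omega=d-R,\\
\ip{\eta_0}{\eta'_1}&=\sum_\omega\bar\alpha_\omega\beta_\omega z_\omega=-R,&\ip{\eta'_0}{\eta_1}&=\sum_\omega\bar\beta_\omega\alpha_\omega z_\omega=R.
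\end{align*}
These agree with (\ref{eq:gram}). Hence a single isometry of the ancilla maps $\ket{\nu_b}\mapsto\ket{\eta_b}$ and $\ket{\nu'_b}\mapsto\ket{\eta'_b}$ for both $b$. After applying it, the state is
\[ \sum_\omega\alpha_\omega\ket\omega\ket{\psi;z_\omega}\ \text{ if the call failed,}\qquad\sum_\omega\beta_\omega\ket\omega\ket{\psi;z_\omega}\ \text{ if it worked.} \]
In either case, measuring $\omega$ leaves $\ket{\psi;z_\omega}$. As $|\alpha_1|^2=2/3$ and $\beta_1=0$, the outcome $\omega=1$ has probability $2p/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Let $z$ be the current overlap, initially $c$, and let $r=|z|$. Each move is one of the following.
\begin{enumerate}
\item If $r>1/4$, apply Lemma~\ref{lem:query} with $\delta=(1-r)/15$.
\item If $r\le1/4$, apply Lemma~\ref{lem:free} with $q=1/8$, $z_1=c'$ and $z_2=(8z-c')/7$. Stop if the first outcome occurs.
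\end{enumerate}
When the procedure stops, the state is $\ket{\psi;c'}$. Define $V=(1-r)^{-1/3}$ while it is running, and $V=0$ afterwards. We show that each move keeps $r<1$ unless it stops the procedure, and multiplies $V$ by at most $0.997$ in expectation.

In the first case $\delta\le r/5$. If $\omega=1$ then $|z_\omega|=r+\delta$, so $1-r$ is multiplied by $14/15$. Otherwise
\[ |z_\omega|^2=(r-2\delta)^2+3\delta^2=\big(r-\tfrac32\delta\big)^2-\delta\big(r-\tfrac{19}4\delta\big)\le\big(r-\tfrac32\delta\big)^2, \]
so $1-r$ is multiplied by at least $11/10$. The outcome $\omega=1$ has probability $2p/3\le1/2$. The expected factor for $V$ is thus at most
\[ \frac12\left(\frac{15}{14}\right)^{1/3}+\frac12\left(\frac{10}{11}\right)^{1/3}<0.997. \]
In the second case $1-|z_2|\ge(6-8r)/7\ge\frac{16}{21}(1-r)$, so the expected factor is at most $\frac78(21/16)^{1/3}<0.96$.

After $m$ moves we therefore have $\E[V]\le(1-|c|)^{-1/3}0.997^m$. Since $V\ge1$ while the procedure is running, Markov's inequality completes the proof.
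\end{proof}

Apart from selecting the question, each move acts only on an ancilla of constant dimension. The procedure does not need to know $p$. Also, if the question is selected by controlled swaps, all we use about $O$ is that it is a reflection with a known eigenvector for each eigenvalue. Theorem~\ref{thm:sim} therefore applies to any two-outcome projective measurement, given one state which it accepts and one which it rejects.


\section{Algorithms for arbitrary functions}
\label{sec:algs}

To apply Theorem~\ref{thm:sim} to a general function, we must first look for $i^*$. We do this with runs of amplitude amplification which are short enough to avoid faults.

\begin{lem}
\label{lem:find}
Let $w_1,\dots,w_N\ge0$ have sum $h\ge1$. There is an algorithm using $O(\sqrt h+ph)$ faulty queries which never outputs an index $i$ with $x_i=0$. Whenever $\sum_iw_ix_i\ge1$, it outputs an index $i$ with $x_i=1$ with probability at least $9/10$.
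\end{lem}

\begin{proof}
An index $i\neq 0$ can be checked by querying $(\ket0+\ket i)/\sqrt2$ and measuring the relative sign. A minus sign occurs with probability $(1-p)x_i$, and we output $i$ only if we see one.

Let $\ket u=\ket0/\sqrt2+\sum_{i\ge1}\sqrt{w_i/(2h)}\,\ket i$ and $m=\lfloor\min\{\sqrt h,1/p\}\rfloor\ge1$. In one trial, we choose $j\in\{0,\dots,m-1\}$ uniformly, apply $j$ iterations of $(2\proj u-I)O$ to $\ket u$ using the faulty oracle, measure, and check the resulting index. This takes at most $m$ queries. They all work with probability at least $(1-p)^m\ge4^{-4/3}>1/7$.

Suppose that $\sum_iw_ix_i\ge1$, and write $\|P_1\ket u\|=\sin\theta$, so that $1/\sqrt{2h}\le\theta\le\pi/4$. As in~\cite{bbht98}, a trial without faults succeeds with probability
\[ s=\frac1m\sum_{j=0}^{m-1}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4m\theta}{4m\sin2\theta}. \]
If $m\theta\ge\pi/4$, then $m\sin2\theta\ge4m\theta/\pi\ge1$, so $s\ge1/4$. Otherwise every angle in the sum is below $\pi/2$, so $s\ge(2\theta/\pi)^2(4m^2-1)/3\ge2m^2/(\pi^2h)$. In both cases $s\ge m^2/(5h)$. Thus $O(h/m^2)$ trials suffice, and they use $O(h/m)=O(\sqrt h+ph)$ queries.
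\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:char}]
We may assume that $f$ is not constant, in which case $1\le H(f)\le N$. Take $e$ and $w$ attaining the minimum in (\ref{eq:h}), and run Lemma~\ref{lem:find}. If it returns nothing, output $e$. If it returns an index, use Theorem~\ref{thm:sim}(a), with $\epsilon=1/10$, to simulate an $O(Q(f))$-query algorithm for $f$ with error $1/10$. The total error is at most $3/10$.

The number of queries is $O(Q(f)+\sqrt{H(f)}+pH(f))$, and $\sqrt{H(f)}=O(Q(f))$ by Lemma~\ref{lem:lower} below. This proves the bound for $p\le3/4$. The reductions in Section~\ref{sec:prelim} give the bounds for larger $p$ and for measured oracles.
\end{proof}


\section{A matching lower bound}
\label{sec:lower}

The lower bound compares each input with $0^N$, on which all three kinds of oracle act trivially. Part (i) of the next lemma is the hybrid argument~\cite{bbbv97}, and the other parts follow Regev and Schiff~\cite{rs08} (see also~\cite{ars26}).

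\begin{lem}
\label{lem:lower}
Suppose that $f$ is computed with bounded error using $T$ queries. Then
\begin{enumerate}
\item[(i)] $H(f)\le240\,T^2$ if the queries are perfect;
\item[(ii)] $H(f)\le60\,T(1-p)/p$ if they are $p$-faulty, with $0<p<1$;
\item[(iii)] $H(f)\le60\,T$ if they are measured.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume that the algorithm is unitary between queries. In (iii) we may assume truthful reports, since the algorithm can add the noise itself. Run the algorithm on $0^N$, whether or not this lies in $D$. Its state stays pure. Call it $\ket{\phi_t}$ just before query $t$, and $\ket\phi$ at the end. Let $w_i$ be the squared amplitude on question $i$, summed over $\ket{\phi_1},\dots,\ket{\phi_T}$, so that $\sum_{i\ge1}w_i\le T$. Let $e\in E$ be a most likely output of this run.

Fix $x\in D$ with $f(x)\ne e$, and let $P_0,P_1$ be its projectors. Put
\[ W=\sum_iw_ix_i=\sum_t\|P_1\ket{\phi_t}\|^2. \]
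With $\gamma=2p-1$, the faulty oracle has Kraus operators $A=P_0+\gamma P_1$ and $\sqrt{1-\gamma^2}\,P_1$. In case (i) take $\gamma=-1$. In case (iii) take $\gamma=0$, so that $A$ corresponds to the outcome 0. Let $\ket{\phi^x}$ be the unnormalised final state when $A$ is applied at every query. The true final state on input $x$ is $\proj{\phi^x}$ plus a positive semidefinite operator.

Let $\Pi$ project onto the outputs other than $f(x)$. Correctness gives $\|\Pi\ket{\phi^x}\|^2\le1/3$, while the choice of $e$ gives $\|\Pi\ket\phi\|^2\ge1/2$. Hence
\[ \|\ket{\phi^x}-\ket\phi\|^2\ge\left(\sqrt{1/2}-\sqrt{1/3}\right)^2>\frac1{60}. \]
In case (i), the left side is at most $(2\sum_t\|P_1\ket{\phi_t}\|)^2\le4TW$. So $240\,T\,w$ is feasible in (\ref{eq:h}), which proves (i).

In the other cases $|\gamma|<1$. Let $u$ and $v=P_1\ket{\phi_t}$ be the $P_1$-components of the two runs just before query $t$. This query increases their squared distance by
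\[ \|\gamma u-v\|^2-\|u-v\|^2\le-(1-\gamma^2)\|u\|^2+2(1-\gamma)\|u\|\|v\|\le\frac{1-\gamma}{1+\gamma}\|v\|^2. \]
Summing over $t$ gives $1/60\le\frac{1-\gamma}{1+\gamma}W$, so $60\frac{1-\gamma}{1+\gamma}w$ is feasible in (\ref{eq:h}). The ratio $\frac{1-\gamma}{1+\gamma}$ equals $(1-p)/p$ in case (ii) and $1$ in case (iii).
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:char}]
Lemma~\ref{lem:lower} gives the terms involving $H(f)$. One perfect query simulates a measured query, so $M(f)\ge Q(f)$. We can also simulate $T$ faulty queries by choosing the faults ourselves, which takes $(1-p)T$ perfect queries on average. Giving up if more than $20(1-p)T$ are needed raises the error to at most $1/3+1/20<1/2$. A constant number of repetitions restores it to $1/3$. Hence $Q(f)=O((1-p)Q_p(f))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
In search with wildcards, the guess on the empty subset always has answer 1, so $H\le1$. In CGT, the pool of all items has answer 1 unless there are no special items, so again $H\le1$. The values of $Q$ are those of~\cite{am14,belovs15}. For the threshold function, $Q=\Theta(\sqrt{t(N-t+1)})$~\cite{bbcmw01}, and by symmetry the weights $w_i=1/t$ are optimal in (\ref{eq:h}).

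For the last two problems, the input is a list $y_1,\dots,y_n\in\{0,1\}^\ell$, with oracle $\ket i\ket z\mapsto\ket i\ket{z\oplus y_i}$. In the Hadamard basis for $z$, this is the phase oracle for the bits $x_{(i,z)}=z\cdot y_i \bmod 2$, so Theorem~\ref{thm:char} applies. Let $e$ be the output ``there is a repetition''. In a list without repetitions, $y_1$ or $y_2$ is nonzero. Giving weight $2^{1-\ell}$ to each question $(i,z)$ with $i\le2$ therefore shows that $H\le4$. The bounds on $Q$ are from~\cite{ambainis07,bht97}.
\end{proof}


\section{Outlook}

For one-bit answers, Theorem~\ref{thm:char} shows that the obstruction found by Regev and Schiff is the only one. The main remaining question is how much more the oracle can be allowed to learn. Appendix~\ref{app:alphabet} shows that measuring a $K$-valued answer costs at most a factor polynomial in $K$, if a question with each answer is known. We do not know the right dependence on $K$, or the analogue of Theorem~\ref{thm:char} when some answers are hard to find. This matters for group testing with dilution, where the noise depends on the number of special items in the pool.

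A second question concerns running time. The simulation in Theorem~\ref{thm:sim}(a) applies a controlled copy of every $U_t$ in every round, so it can increase the gate count by a factor of about $T$. Part (b) avoids this, but loses a logarithm in the number of queries. Can both overheads be made constant at once?


\appendix

\section{Answers with more than two values}
\label{app:alphabet}

Here $x\in\Z_K^N$ with $K\ge2$, and $P_y$ projects onto the questions with answer $y$.

\begin{thm}
Suppose that for each $y\in\Z_K$ we know an index $i_y$ with $x_{i_y}=y$. Any algorithm making $T$ queries to the oracle $\ket i\ket z\mapsto\ket i\ket{z+x_i}$ can be simulated to within trace distance $\epsilon<1/2$ with $O(K^8T/\epsilon^3)$ uses of the channel $\rho\mapsto\sum_yP_y\rho P_y$.
\end{thm}

\begin{proof}
Let $\zeta$ be a primitive $K$th root of unity, put $O=\sum_y\zeta^yP_y$, and use $i_0$ as the idle question. In the Fourier basis for $z$, a query is a controlled power of $O$, so it takes fewer than $K$ calls to $O$. A hint is now a list of $K$ unit vectors, attached to a state as $\sum_yP_y\ket\psi\ket{\mu_y}$. It is specified by its Gram matrix $C_{yz}=\ip{\mu_y}{\mu_z}$. Write $\lambda$ for the least eigenvalue of $C$.

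The rounds in the proof of Theorem~\ref{thm:sim}(a) work as before if we replace $b$ by $y$ and $(-1)^b$ by $\zeta^y$ in (\ref{eq:hints}). The starting hint has $\lambda=1/2$. We show that it can be converted exactly into any target $C'$ with $O(K^7)$ queries on average. The theorem then follows by using Markov's inequality to limit the total number of queries over the $O(KT/\epsilon^2)$ rounds.

{\bf Free move.} If $\lambda\ge1/(4K)$, put $q=1/(8K^2)$ and $C''=(C-qC')/(1-q)$. This matrix has unit diagonal, and its least eigenvalue is at least $1/(8K)$ because $\|C'\|\le K$. As in Lemma~\ref{lem:free}, we move to $C'$ and stop with probability $q$, and otherwise move to $C''$. Note that $\tr (C'')^{-1}\le8K^2$.

{\bf Query move.} If $0<\lambda<1/(4K)$, put $\delta=\lambda/(4K^4)$ and $B=(1-\delta)C+\delta I\succeq\lambda I$. For each $s\in\Z_K$, choose vectors $(g_{y,s})_y$ with Gram matrix $B/K-\delta\proj s$, which is positive semidefinite. The vectors
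\[ \ket{\nu_y}=\sqrt\delta\,\ket?\ket{\mu_y}+\sum_s\ket s\ket{g_{y,s}} \]
have Gram matrix $\delta C+B-\delta I=C$, so we may use them as the hint. Ask the real question if the selector is $?$, and ask $i_s$ if it is $s$. If the oracle's unreported outcome is $s$, then $\ket{\nu_y}$ is replaced by
\[ \ket{\chi_{y,s}}=[y=s]\sqrt\delta\,\ket?\ket{\mu_y}+\ket s\ket{g_{y,s}}, \]
where $[\cdot]$ denotes an indicator. These vectors satisfy
\begin{equation}
\label{eq:gram2}
\ip{\chi_{y,s}}{\chi_{z,t}}=[s=t]\,B_{yz}/K+\delta\,[y=s][z=t]\,(C-I)_{yz}.
\end{equation}
For a list $\omega=(\omega_y)$ of cube roots of unity, let $\Omega=\operatorname{diag}(\omega)$ and
\[ C^\omega=B+K\delta\,\Omega(C-I)\Omega^\dagger. \]
This has unit diagonal, and $C^\omega\succeq(\lambda-K\delta)I\succeq\frac\lambda2I$, so it is the Gram matrix of a hint $\mu^\omega$. For uniformly random $\omega$ and $y\ne z$, we have $\E[\bar\omega_s\omega_t\omega_y\bar\omega_z]=[y=s][z=t]$. Hence (\ref{eq:gram2}) equals $\frac1K\E[\bar\omega_s\omega_tC^\omega_{yz}]$, and there is an isometry mapping
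\[ \ket{\chi_{y,s}}\mapsto\frac1{\sqrt{K3^K}}\sum_\omega\omega_s\ket\omega\ket{\mu^\omega_y}\qquad\text{for all }y,s. \]
Apply it and measure $\omega$. Whatever $s$ was, the outcome is uniform and the hint becomes exactly $\mu^\omega$.

{\bf Number of moves.} In a query move, $\Delta=C^\omega-C$ satisfies $\E[\Delta]=\delta(I-C)$ and $\|\Delta\|\le(K+1)\delta\|C-I\|\le K^2\delta$. From the identity
\[ (C^\omega)^{-1}=C^{-1}-C^{-1}\Delta C^{-1}+C^{-1}\Delta(C^\omega)^{-1}\Delta C^{-1} \]
we obtain
\begin{align*}
\E[\tr(C^\omega)^{-1}]-\tr C^{-1}&\le-\delta\tr C^{-2}+\delta\tr C^{-1}+\frac{2K^4\delta^2}\lambda\tr C^{-2}\\
&=-\frac\delta2\tr C^{-2}+\delta\tr C^{-1}\le-\frac\delta{2\lambda^2}+\frac{\delta K}\lambda\le-\frac\delta{4\lambda^2}\le-\frac1{4K^3}.
\end{align*}
The quantity $\tr C^{-1}$ is nonnegative, and is at most $8K^2$ after an unsuccessful free move. So at most $32K^5$ query moves are made on average before the next free move. The expected number of free moves is $8K^2$, which gives $O(K^7)$ queries on average.
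\end{proof}


\end{document}
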